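\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb R}
\newcommand{\X}{\mathbf X}
\newcommand{\R}{\mathbf R}
\newcommand{\one}{\mathbf 1}
\newcommand{\mcK}{\mathcal K}
\newcommand{\mcB}{\mathcal B}
\newcommand{\hphi}{\widehat\phi}
\newcommand{\halpha}{\widehat\alpha}
\newcommand{\hD}{\widehat D_1}
\newcommand{\PL}{\mathrm{PL}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof and a Correction of the Risk Bounds\\
for the Scaled Heteroscedastic Dantzig Selector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
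\maketitle

\begin{abstract}
The Scaled Heteroscedastic Dantzig selector (ScHeDs) of Dalalyan, Hebiri, Meziani and Salmon
estimates a group-sparse signal and a varying noise level by one convex program. The proof of
its risk bounds starts from the assertion that certain constraints are saturated at the optimum.
We show that this assertion can fail, and that the theorem as printed is false already with two
variance parameters. We then give a short proof of a bound that holds for every solution and
contains one additional term, which vanishes under saturation. In that case we recover both
published inequalities, with their constants, at a higher confidence level and without their
sample size condition. The proof replaces the matrix analysis of the original by one scalar
identity and the Cauchy--Schwarz inequality.
\end{abstract}

\section{Introduction}

The Dantzig selector \citep{CT} must be tuned according to the noise level. If this level is
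unknown but constant, it can be estimated along with the signal by convex programming
\citep{SBG,BCW,SZ,DC}. \citet{DHMS}, hereafter DHMS, extended this approach to a noise level that
changes between observations. In their model, $Y=(y_1,\ldots,y_T)^\top$ satisfies
\begin{equation}\label{model}
\mathrm{diag}(Y)\R\alpha^*=\X\phi^*+\xi,\qquad \xi\sim\mathcal N(0,\mathbf I_T).
\end{equation}
The matrices $\X\in\RR^{T\times p}$ and $\R\in\RR_+^{T\times q}$ are known and deterministic,
$\phi^*$ is group-sparse, and the entries of $\R\alpha^*$ are the inverse standard deviations of
the observations. The main result of DHMS, their Theorem~5.2, bounds the errors
$|\X(\hphi-\phi^*)|_2$ and $|\R(\halpha-\alpha^*)|_2$ of an estimator called the ScHeDs.

\paragraph{Our contributions and related work}
Our purpose is to simplify the proof of that theorem. It cannot be proved exactly as printed,
because it is false: in Section~\ref{sec:counter} we give an orthogonal design with $p=q=2$ for
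which every solution violates both inequalities. The fault lies in the first equation of the
original proof, which says that the $q$ constraints attached to $\alpha$ are equalities at the
optimum. We call a solution with this property \emph{saturated}.

We prove a bound for all solutions (Theorem~\ref{main}). It gives the published inequalities in
full for saturated solutions. For $q=1$ it gives them without assuming saturation, apart from a
necessary rule for breaking ties (Corollary~\ref{cor}). For arbitrary $q$, the same argument shows
that the penalized likelihood estimator obeys these inequalities, at the price of a wider cone in
the design assumption (Theorem~\ref{mle}).

DHMS first bound the error in $\phi$ by the error in $\alpha$. They then solve the saturation
equation for $\halpha-\alpha^*$, using the pseudo-inverse of a random matrix that depends on
$\halpha$. Three estimates involving this matrix allow them to substitute one bound into the other,
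and a further matrix estimate handles $\alpha$. We simply multiply the equation by
$\halpha-\alpha^*$. This produces a sum of squares that dominates both errors, coordinate by
coordinate. The intermediate theorem and all the matrix estimates disappear, and a single deviation
bound covers every occurrence of the quadratic noise.

Pairing optimality conditions with the estimation error is a standard device; see, for example,
\citet{SZ} and \citet{BT}. The cone argument is that of \citet{CT} and \citet{BRT}. From DHMS we
keep the comparison with a dilation of the true parameter, the feasibility of the likelihood
minimizer, the rescaling argument for $q=1$, and a union bound over an orthonormal basis.
Heteroscedastic models have also been treated by nonconvex methods \citep{KS,SK}, but we know of no
other proof of the bounds of DHMS and of no earlier correction.

\paragraph{Notation}
We write $[K]=\{1,\ldots,K\}$, $x_+=\max(x,0)$, $|\cdot|_r$ for the $\ell_r$-norm and $\one$ for the
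vector of ones. Products, quotients and inequalities between vectors are coordinatewise. The scalar
product is always written $\ip{\cdot}{\cdot}$.

\section{Background and assumptions}\label{sec:back}

The setting is that of DHMS. Throughout, $1\le q\le T$, $\varepsilon\in(0,1/5)$, all entries of
$\R\alpha^*$ are positive, and $\R$ has no zero column. A partition $G_1,\ldots,G_K$ of $[p]$ is
given. Let $\X_k$ consist of the columns of $\X$ in $G_k$, let $r_k$ be its rank, and let $\Pi_k$ be
the orthogonal projector onto its range. The tuning parameters and the penalty are
\[
\lambda_k=2\Big(r_k+2\sqrt{r_k\log(K/\varepsilon)}+2\log(K/\varepsilon)\Big)^{1/2},\qquad
\Omega_\mcK(\phi)=\sum_{k\in\mcK}\lambda_k|\X_k\phi_{G_k}|_2,\qquad \Omega=\Omega_{[K]}.
\]
By the Cauchy--Schwarz inequality in each group,
\begin{equation}\label{dual}
|\ip{\X\Delta}{v}|\le\Omega(\Delta)\max_k\frac{|\Pi_kv|_2}{\lambda_k}
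\qquad(\Delta\in\RR^p,\ v\in\RR^T).
\end{equation}
Put $S=\{k:\phi^*_{G_k}\ne0\}$, $K^*=\mathrm{Card}(S)$ and $s^*=\sum_{k\in S}r_k$. The group
restricted eigenvalue condition of DHMS is the case $c=1$ of the following, in which $\kappa>0$.

\medskip\noindent
\textbf{Assumption GRE$_c$.} If $\mathrm{Card}(\mcK)\le K^*$ and
$\Omega_{\mcK^c}(\Delta)\le c\,\Omega_\mcK(\Delta)$, then
$|\X\Delta|_2^2\ge\kappa^2\sum_{k\in\mcK}|\X_k\Delta_{G_k}|_2^2$.

\medskip
We abbreviate $f=\X\phi^*$ and
\[
L=\log(2q/\varepsilon),\qquad M=2|f|_\infty^2+5\log(2T/\varepsilon),\qquad
B=\kappa^{-1}\sqrt{2s^*+3K^*\log(K/\varepsilon)}.
\]
Note that $M\ge5L\ge10$. Since $\lambda_k^2\le4(2r_k+3\log(K/\varepsilon))$, Assumption GRE$_c$ and
the Cauchy--Schwarz inequality give
\begin{equation}\label{gre}
\Omega_{S^c}(\Delta)\le c\,\Omega_S(\Delta)\quad\Longrightarrow\quad
\Omega_S(\Delta)\le2B|\X\Delta|_2.
\end{equation}
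Finally, let $\rho_\ell=\R_{:,\ell}/(\R\alpha^*)\in\RR_+^T$ for $\ell\in[q]$. The constants of DHMS are
\[
C_1=\max_\ell\frac{|\rho_\ell f|_2^2}{T},\qquad C_2=\max_\ell\frac{|\rho_\ell|_2^2}{T},\qquad
C_3=\min_\ell\frac{\ip{\rho_\ell}{\one}}{T},\qquad C_4=\frac{\sqrt{C_2}+\sqrt{2C_1}}{C_3}.
\]

\section{Definition of the procedure}

For a pair $(\phi,\alpha)$ with $\R\alpha>0$, define the residual and the slack by
\[
e(\phi,\alpha)=\mathrm{diag}(Y)\R\alpha-\X\phi,\qquad
g(\phi,\alpha)=\R^\top\Big(Y\,e(\phi,\alpha)-\frac{\one}{\R\alpha}\Big).
\]
The slack is the gradient in $\alpha$ of the penalized negative log-likelihood
\[
\PL(\phi,\alpha)=-\sum_t\log(\R\alpha)_t+\tfrac12|e(\phi,\alpha)|_2^2+\Omega(\phi).
\]

\begin{definition}
A pair with $\R\alpha>0$ is \emph{feasible} if $g(\phi,\alpha)\ge0$ and
$|\Pi_ke(\phi,\alpha)|_2\le\lambda_k$ for all $k$. A \emph{solution} of the ScHeDs is a feasible
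pair with the least value of $\Omega(\phi)$. A pair is \emph{saturated} if $g(\phi,\alpha)=0$.
\end{definition}

DHMS write the constraint $g\ge0$ with an auxiliary vector $v\ge\one/(\R\alpha)$. The two forms are
equivalent because $\R$ has nonnegative entries. The next statement adds a bound on the penalty to
the feasibility assertion of their Theorem~3.2. It is proved in the supplement, as are the two
theorems of Section~\ref{sec:risk}.

\begin{proposition}\label{exist}
If no $y_t$ is zero, then $\PL$ attains its minimum. Every minimizer $(\phi^\circ,\alpha^\circ)$ is
feasible and saturated, and satisfies
$\X^\top e(\phi^\circ,\alpha^\circ)\in\partial\Omega(\phi^\circ)$ and $\Omega(\phi^\circ)\le T$.
\end{proposition}

\section{Comments on the procedure}\label{sec:comments}

\paragraph{One variance parameter}
Let $q=1$ and let $(\hphi,\halpha)$ be a solution. For $s>0$ we have
$g(s\hphi,s\halpha)=s\beta-\gamma/s$, where $\beta\ge\gamma>0$ by feasibility. With
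$s=\sqrt{\beta^{-1}\gamma}\le1$, the \emph{rescaled} pair $(s\hphi,s\halpha)$ is feasible and
saturated, and its cost is $s\,\Omega(\hphi)$. It is therefore a solution too. Moreover, either
$s=1$, or $\Omega(\hphi)=0$ and hence $\X\hphi=0$. In both cases rescaling leaves $\X\hphi$ unchanged.

\paragraph{Several variance parameters}
DHMS give the rescaling argument for $q=1$ and use its conclusion for all $q$. However, rescaling
must stop as soon as one coordinate of $g$ reaches zero, and the others may still be positive.
Saturation is thus a real condition when $q\ge2$. It involves no unknown parameter, so it can be
checked on the computed solution.

\section{Risk bounds}\label{sec:risk}

Given a pair $(\hphi,\halpha)$, let $\hD$ be any number such that
\begin{equation}\label{D1}
\hD\ge1\quad\text{and}\quad\R\halpha\le\hD\,\R\alpha^*,\qquad\text{and put } D=\hD M.
\end{equation}
Theorem~5.2 of DHMS asserts that, under GRE$_1$ and $T\ge8C_4L$, the ScHeDs satisfies
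\begin{align}
|\X(\hphi-\phi^*)|_2&\le4(C_4+1)D^{3/2}\sqrt{2qL}+8DB,\label{claim1}\\
\frac{|\R(\halpha-\alpha^*)|_2}{\hD^{1/2}|\R\alpha^*|_\infty}
&\le4(C_4+2)D^{3/2}\sqrt{2qL}+8DB\label{claim2}
\end{align}
with probability at least $1-5\varepsilon$. We measure the two errors together, and the lack of
saturation, by
\[
\Err=\max\bigg\{\frac{|\X(\hphi-\phi^*)|_2}{\sqrt D},\
\frac{|\R(\halpha-\alpha^*)|_2}{\hD^{1/2}|\R\alpha^*|_\infty}\bigg\},\qquad
\Gamma=\ip{\halpha-\alpha^*}{g(\hphi,\halpha)}.
\]

\begin{theorem}\label{main}
Consider model \eqref{model} in the setting of Section~\ref{sec:back}, and assume GRE$_1$. On an
event $\mcB$ of probability at least $1-3\varepsilon$, every solution of the ScHeDs and every $\hD$
as in \eqref{D1} satisfy
\begin{equation}\label{bound}
\Err\le4C_4M\sqrt{2qL}+3\sqrt{DqL}+6B\sqrt D+\sqrt{\Gamma_+}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
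Under the same assumptions, the following hold on $\mcB$.
\begin{enumerate}
\item[(a)] For any $q$, every saturated solution satisfies \eqref{claim1} and \eqref{claim2}.
\item[(b)] For $q=1$, every solution satisfies \eqref{claim1}, and every solution with
$\Omega(\hphi)>0$ satisfies \eqref{claim2}. If $\Omega(\hphi)=0$, then \eqref{claim2} holds after
rescaling.
\end{enumerate}
\end{corollary}

Indeed, if $\Gamma=0$, then \eqref{bound} and $1\le M\le D$ give
$\sqrt D\,\Err\le4(C_4+1)D^{3/2}\sqrt{2qL}+6DB$, and $\sqrt D\,\Err$ dominates the left-hand sides
of \eqref{claim1} and \eqref{claim2}. Part (b) follows from (a) and Section~\ref{sec:comments},
since rescaling preserves \eqref{D1}. The condition $T\ge8C_4L$ is not needed.

The minimizer of $\PL$ is saturated for every $q$. It therefore provides a convex estimator for
which the term $\Gamma$ never appears.

\begin{theorem}\label{mle}
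Assume GRE$_3$ in place of GRE$_1$. On $\mcB$, every minimizer $(\hphi,\halpha)$ of $\PL$ and every
$\hD$ as in \eqref{D1} satisfy $\Err\le3\sqrt D\,(\sqrt{qL}+B)$. In particular, \eqref{claim1} and
\eqref{claim2} hold for this estimator.
\end{theorem}

\section{Counterexamples}\label{sec:counter}

We now show that the restrictions in Corollary~\ref{cor} cannot be dropped. In both examples
$\varepsilon=1/10$, $\kappa=1$ and $\hD=3$, while $q$, $C_4$, $B$ and $|f|_\infty$ do not depend on
$T$. All hypotheses of DHMS then hold for large $T$, and their theorem asserts errors of order at
most $(\log T)^{3/2}$ with probability at least $1/2$.

\subsection{Two variance parameters}

Let $T=2n$, and write $[x;x']$ for the vector whose first $n$ entries equal $x$ and whose last $n$
entries equal $x'$. Take two groups of size one and
\[
\X=\big([2;1],\,[1;-2]\big),\qquad \R=\big([1;0],\,[0;1]\big),\qquad
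\phi^*=(9/5,\,2/5),\qquad\alpha^*=(1,1).
\]
Then $f=[4;1]$ and $C_4=8+\sqrt2$. The columns of $\X$ are orthogonal, so GRE$_c$ holds with
$\kappa=1$ for every $c$.

\begin{proposition}\label{counter}
In this model, with probability tending to one, solutions exist and each of them satisfies
\[
\R\halpha\le3\R\alpha^*,\qquad|\X(\hphi-\phi^*)|_2\ge\sqrt n/2,\qquad
|\R(\halpha-\alpha^*)|_2\ge\sqrt n/2.
\]
\end{proposition}

\begin{proof}
Below, $o(1)$ terms tend to zero in probability, uniformly over the pairs considered. Let $\bar y_j$
and $\sigma_j^2$ be the empirical mean and variance of $Y$ on block $j$. Then
$(\bar y_1,\bar y_2)=(4,1)+o(1)$ and $\sigma_j=1+o(1)$, and we may assume these four numbers
positive. Parametrize $\phi$ by $\X\phi=[m_1;m_2]$ and set $\bar e_j=\alpha_j\bar y_j-m_j$. With
$\lambda=\lambda_1=\lambda_2$, which does not depend on $n$, the cost is $\lambda\sqrt{n/5}\,J(m)$,
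where
\begin{equation}\label{J}
J(m)=|2m_1+m_2|+|m_1-2m_2|\ge\tfrac52m_1+\tfrac12|m_1-2m_2|.
\end{equation}
The inequality comes from $2m_1+m_2=\frac52m_1-\frac12(m_1-2m_2)$. Since
$g_j=n(\alpha_j\sigma_j^2+\bar y_j\bar e_j-1/\alpha_j)$, the constraints read
\[
\max\big(|2\bar e_1+\bar e_2|,\,|\bar e_1-2\bar e_2|\big)\le\lambda\sqrt{5/n},\qquad
\alpha_j\ge0,\qquad\alpha_j^2\sigma_j^2+\alpha_j\bar y_j\bar e_j\ge1.
\]
They are met by $\alpha=(1/\sigma_1,2/\sigma_2)$ and $\bar e=0$, for which $m=(4,2)+o(1)$ and
$J(m)=10+o(1)$. The feasible set is closed, and on it a bound on $J$ bounds both $m$ and $\alpha$.
So solutions exist.

Every feasible pair has $\bar e_j=o(1)$, hence $\alpha_1\ge1-o(1)$ and $m_1\ge4-o(1)$. A solution
also has $J(m)\le10+o(1)$, so \eqref{J} forces $m=(4,2)+o(1)$. It follows that
$\halpha=(1,2)+o(1)$, and both errors equal $(1+o(1))\sqrt n$.
\end{proof}

Thus \eqref{claim1} and \eqref{claim2} both fail, however ties are broken: underestimating the noise
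level on the second block lowers the cost. Here $\Gamma=(3/2+o(1))n$, so the last term of
\eqref{bound} has the same order as $\Err$.

\subsection{One variance parameter and zero cost}

Take $\X=\R=\one$, $\phi^*=0$ and $\alpha^*=1$. The pair $(\hphi,\halpha)=(0,2)$ has zero cost. It is
feasible when $|\Pi_1\xi|_2\le\lambda_1/2$ and $|\xi|_2^2\ge T/4$, which has probability at least
$9/10-o(1)$. It is then a solution with $|\R(\halpha-\alpha^*)|_2=\sqrt T$, so \eqref{claim2} can
fail without rescaling.

\section{Conclusion and outlook}

The risk bounds of DHMS hold for saturated solutions, and follow from one identity for the product
of the slack with the error. Without saturation they can fail, so the slack should be inspected
whenever the ScHeDs is used with $q\ge2$. We leave open which designs make saturation likely, and
whether some other convex estimator attains \eqref{claim1} and \eqref{claim2} for all $q$ under
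GRE$_1$ alone.

\section{Supplement: proofs}

\subsection{Proof of Proposition~\ref{exist}}

Since $\lambda_k\ge1$, we have $\Omega(\phi)\ge|\X\phi|_2$. Together with
$\frac12|e|_2^2\ge|e|_2-\frac12$, this gives
\[
\PL(\phi,\alpha)\ge\min_t|y_t|\cdot|\R\alpha|_2-\sum_t\log(\R\alpha)_t-\tfrac12.
\]
On a sublevel set of $\PL$, the entries of $\R\alpha$ are therefore bounded above and away from
zero, and then $\Omega(\phi)$ is bounded too. So sublevel sets are compact in the variables
$\R\alpha$ and $(\X_k\phi_{G_k})_k$, on which $\PL$ depends continuously, and the minimum is attained.

At a minimizer with residual $e^\circ$, the first-order conditions are $g=0$ and
$\X^\top e^\circ\in\partial\Omega(\phi^\circ)$. As $\Omega$ is a seminorm, the latter implies
$\ip{e^\circ}{\X\Delta}\le\Omega(\Delta)$ for all $\Delta$, that is, $|\Pi_ke^\circ|_2\le\lambda_k$
for all $k$. Differentiating $s\mapsto\PL(s\phi^\circ,s\alpha^\circ)$ at $s=1$ gives
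$|e^\circ|_2^2+\Omega(\phi^\circ)=T$.\qed

\subsection{Proof of Theorem~\ref{main}}

Put $w=f+\xi=\mathrm{diag}(Y)\R\alpha^*$ and $\eta=w\xi-\one$, and let $V$ be the span of
$\rho_1,\ldots,\rho_q$. We use two lemmas, proved in the next two subsections.

\begin{lemma}\label{noise}
Let $N=3\sqrt{qLM}$. There is an event $\mcB$ of probability at least $1-3\varepsilon$ on which no
$y_t$ is zero and
\[
\text{\rm(i) }|\Pi_k\xi|_2\le\lambda_k/2\ \ (k\in[K]),\qquad
\text{\rm(ii) }1+|w|_\infty^2\le M,\qquad
\text{\rm(iii) }|\ip v\eta|\le N|v|_2\ \ (v\in V).
\]
\end{lemma}

\begin{lemma}\label{cone}
Let $\tau=\frac43C_4N$. There is a number $z$ with $|z-1|\sqrt T\le\tau$ such that, on $\mcB$ and
for every solution, the vector $\Delta=\hphi-z\phi^*$ satisfies
$\Omega(\Delta)\le4B|\X\Delta|_2+\tau^2$.
\end{lemma}

We work on $\mcB$. Write $\widehat e=e(\hphi,\halpha)$ and
\[
u=\frac{\R\halpha}{\R\alpha^*},\qquad h=u-\one\in V,\qquad\delta=\X(\hphi-\phi^*),\qquad
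d=\widehat e-\xi=wh-\delta.
\]
The quantity to be bounded is $E\ge0$, defined by
\[
E^2=\sum_t\Big(d_t^2+\frac{h_t^2}{u_t}\Big).
\]

\paragraph{Step 1: $E$ dominates both errors.}
We have $0<u_t\le\hD$. By the Cauchy--Schwarz inequality in $\RR^2$ and (ii),
\[
\delta_t^2=(w_th_t-d_t)^2\le(1+u_tw_t^2)\Big(d_t^2+\frac{h_t^2}{u_t}\Big)
\le D\Big(d_t^2+\frac{h_t^2}{u_t}\Big).
\]
Since also $\R(\halpha-\alpha^*)=(\R\alpha^*)h$, we obtain
\begin{equation}\label{dom}
|\delta|_2\le\sqrt D\,E,\qquad|h|_2\le\hD^{1/2}E,\qquad\Err\le E.
\end{equation}

\paragraph{Step 2: the identity.}
By the definition of $g$, we have $\Gamma=\ip h{w\widehat e-\one/u}$. Substituting
$w\widehat e-\one/u=wd+h/u+\eta$ and then $wh=d+\delta$ gives
\[
\Gamma=E^2+\ip\delta d+\ip h\eta.
\]
Put $A=N\hD^{1/2}=3\sqrt{DqL}$. By (iii) and \eqref{dom}, $|\ip h\eta|\le AE$. Hence
\begin{equation}\label{basic}
E^2\le\Gamma+AE-\ip\delta d.
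\end{equation}
So far we have used neither the feasibility nor the optimality of $(\hphi,\halpha)$.

\paragraph{Step 3: the cross term.}
Take $\Delta$ from Lemma~\ref{cone} and put $b=\tau\sqrt{M/2}=2C_4M\sqrt{2qL}$. Then
$|\delta-\X\Delta|_2=|z-1|\,|f|_2\le\tau|f|_\infty\le b$ and $\frac32\tau^2\le b^2$. Feasibility and
(i) give $|\Pi_kd|_2\le\frac32\lambda_k$. Using $|d|_2\le E$, \eqref{dual}, Lemma~\ref{cone} and
\eqref{dom}, we get
\[
-\ip\delta d\le bE+\tfrac32\Omega(\Delta)\le bE+6B(\sqrt D\,E+b)+b^2.
\]
Inserting this in \eqref{basic} yields
\[
E^2-b^2\le\Gamma_++(A+b+6B\sqrt D)(E+b).
\]
If $E\ge\sqrt{\Gamma_+}$, division by $E+b$ gives $E\le2b+A+6B\sqrt D+\sqrt{\Gamma_+}$. Otherwise
this inequality is trivial. Since $\Err\le E$, this proves \eqref{bound}.\qed

\subsection{Proof of Lemma~\ref{noise}}

Almost surely no $y_t$ is zero. We show that each of (i)--(iii) fails with probability at most
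$\varepsilon$.

The variable $|\Pi_k\xi|_2^2$ has the $\chi^2_{r_k}$ distribution, and
$\mathbf P(\chi_r^2>r+2\sqrt{rx}+2x)\le\exp(-x)$ for $x>0$ \citep[Lemma~1]{LM}. Taking
$x=\log(K/\varepsilon)$ and a union bound gives (i).

With probability at least $1-\varepsilon$ we have $|\xi|_\infty^2\le2\log(2T/\varepsilon)$. Then
$|w|_\infty^2\le2|f|_\infty^2+4\log(2T/\varepsilon)\le M-1$, which is (ii).

For (iii), note that the variables $\eta_t=f_t\xi_t+\xi_t^2-1$ are independent. For $|s|\le1/4$, a
Gaussian integral gives
\[
\log\mathbf E\exp(s\eta_t)=\frac{s^2f_t^2}{2(1-2s)}-s-\frac12\log(1-2s)
\le s^2(f_t^2+2)\le\frac{s^2M}2,
\]
where we used $-x-\log(1-x)\le x^2$ for $|x|\le1/2$. For a fixed unit vector $v$, Markov's
inequality with $s=\frac12\sqrt{L/M}\le\frac14$ therefore yields
\[
\mathbf P\big(\ip v\eta>3\sqrt{LM}\big)\le\exp\big(-\tfrac32L+\tfrac18L\big)\le\frac\varepsilon{2q}.
\]
Apply this to the vectors of an orthonormal basis of $V$ and to their negatives. With probability at
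least $1-\varepsilon$, the projection of $\eta$ onto $V$ has norm at most $N$, which is (iii).\qed

\subsection{Proof of Lemma~\ref{cone}}

If $\tau>\sqrt T$, take $z=0$. By optimality and Proposition~\ref{exist},
$\Omega(\hphi)\le\Omega(\phi^\circ)\le T\le\tau^2$.

Otherwise take $z=1+\tau/\sqrt T\le2$. The pair $(z\phi^*,z\alpha^*)$ has residual $z\xi$, and
$|\Pi_k(z\xi)|_2\le\lambda_k$ by (i). Moreover, $1-z^{-2}\ge\frac34(z-1)=C_4N/\sqrt T$, so (iii) gives
\[
g_\ell(z\phi^*,z\alpha^*)=z\big((1-z^{-2})\ip{\rho_\ell}\one+\ip{\rho_\ell}\eta\big)
\ge zN\sqrt T\,\big(C_3C_4-\sqrt{C_2}\big)\ge0.
\]
This pair is thus feasible, and $\Omega(\hphi)\le\Omega(z\phi^*)$. Consequently,
\[
\Omega_{S^c}(\Delta)=\Omega_{S^c}(\hphi)\le\Omega_S(z\phi^*)-\Omega_S(\hphi)\le\Omega_S(\Delta),
\]
and \eqref{gre} gives $\Omega(\Delta)\le2\Omega_S(\Delta)\le4B|\X\Delta|_2$.\qed

\subsection{Proof of Theorem~\ref{mle}}

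Steps 1 and 2 apply to a minimizer of $\PL$. By Proposition~\ref{exist}, $\Gamma=0$ and
$\X^\top\widehat e\in\partial\Omega(\hphi)$. Put $\Delta=\hphi-\phi^*$. From \eqref{dual}, (i) and the
subgradient inequality,
\[
-\ip\delta d=\ip\delta\xi-\ip\delta{\widehat e}
\le\tfrac12\Omega(\Delta)+\Omega(\phi^*)-\Omega(\hphi)
\le\tfrac32\Omega_S(\Delta)-\tfrac12\Omega_{S^c}(\Delta).
\]
Either the right-hand side is negative, or \eqref{gre} applies with $c=3$. In both cases
$-\ip\delta d\le3B|\delta|_2\le3B\sqrt D\,E$. Now \eqref{basic} gives
$\Err\le E\le A+3B\sqrt D$.\qed

\end{document}
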